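# When the Inverse-Rate Law for Controlled Synchronization Can and Cannot Be Improved

Claude

*Autonomous unpublished manuscript*

**Abstract.** Master–slave synchronization of identical passifiable Lurie systems over a noiseless channel of rate $R$ is studied. The nonlinearity is Lipschitz, and the master output and its derivative obey a fixed bound. Fradkov, Andrievsky and Evans obtained a limit error of order $1/R$ with a first-order coder. It is shown that, for an open set of third-order linear parts, this order is optimal in the worst case over nonlinearities. For each $R\ge2$ there is a piecewise-linear nonlinearity of slope $O(R\ln R)$ for which every coder and controller leave a limit error of at least $\mathrm{const}/R$, although the system is autonomous, noise-free and exactly known. The slope is minimal up to the logarithm. In contrast, for passifiable linear parts of any order with $CB\cdot CA^2B>(CAB)^2$, a coder that knows the model achieves an error exponentially small in $R$, uniformly in the slope. The Chua system satisfies this condition.

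## I. Introduction

Two chaotic systems stay in step only while information flows between them. When the link is digital, one wants to know how the attainable accuracy depends on its bit rate $R$. Fradkov, Andrievsky and Evans studied this question for observer-based synchronization [1] and then for controlled synchronization [2]. For passifiable Lurie systems, [2] bounds the limit error by a multiple of $L_y/R$, where $L_y$ bounds the derivative of the master output. A lower bound of the same order is also given there. It concerns a worst-case additive error in a fixed feedback loop, so it places no restriction on other coders.

Later work showed that other coders can do better. The error tends to zero at a finite rate if the output error itself can be coded [3]. For coders that know the model, the rates needed for arbitrarily accurate estimation are described by topological entropy and its variants [4–7]. For nonlinearities with Lipschitz constant $L$, these results give a sufficient rate of order $L$. They do not give the order of the error at lower rates, where the nonlinearity is steep although the output is slow. A lower bound of order $L_y/R$ is classical for the class of *all* signals with bounded derivative [8]. However, an autonomous system has only a finite-parameter family of outputs, and its coder can predict them exactly. We know of no earlier bound of this order for autonomous Lurie systems.

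In this paper we show that the answer depends on the linear part. For an open set of third-order passifiable linear parts, the worst-case error of the best scheme is of order $1/R$ up to rates of order $L/\ln L$ (Theorem 1). Thus the law of [2] is sharp in that range, and the sufficient rate of order $L$ is sharp up to a logarithm. If instead $CB\cdot CA^2B>(CAB)^2$, the error can be made exponentially small in $R$, with constants independent of $L$ (Theorem 2).

The first result rests on a fast stick–slip horseshoe inserted into a slow oscillation. It is verified by the standard method of stretching along paths [9, 10]. The second rests on a bound for the number of crossings of two outputs, in the spirit of zero-counting for monotone systems [11, 12]. Its proof adapts Pólya's form of Rolle's theorem [13].

## II. Description of the synchronization problem

As in [2], the master and the slave are

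$$
\dot x=Ax+B\varphi(y_1),\quad y_1=Cx,\qquad
\dot z=Az+B\varphi(y_2)+Bu,\quad y_2=Cz, \tag{1}
$$

with $x,z\in\mathbb R^n$ and scalar $y_1,y_2,u$. Put $e=z-x$ and $\varepsilon=Ce$. The transfer function

$$W(\lambda)=C(\lambda I-A)^{-1}B=b(\lambda)/\det(\lambda I-A)$$

is assumed throughout to be *hyper-minimum phase* (HMP): $b$ is Hurwitz of degree $n-1$, with positive coefficients. This is the passifiability condition of [2].

Rescaling $\varphi$ and $u$, we take $CB=1$. In suitable coordinates the master becomes

$$
\dot y_1=ay_1+c\eta+\varphi(y_1),\qquad \dot\eta=Z\eta+dy_1, \tag{2}
$$

where $Z$ has characteristic polynomial $b$. Define

$$\gamma=cd=CA^2B-(CAB)^2 .$$

A *scheme of rate $R$* consists of a coder and a controller. At each time $t_k=k/R$ the coder sends one bit, an arbitrary function of the past of $y_1$. The controller forms $u$ from the bits received and the past of $y_2$. We require only that the slave trajectory on $[0,t]$ be determined by $z(0)$ and the bits sent up to time $t$. The scheme may depend on $A,B,C$ and $\varphi$. Its limit error is

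$$Q=\sup_{\|x(0)\|,\|z(0)\|\le1}\ \limsup_{t\to\infty}\|e(t)\| .$$

Let $\Phi(M,L)$ be the set of $L$-Lipschitz functions $\varphi$ for which every master solution with $\|x(0)\|\le1$ satisfies $|y_1|\le M$ and $|\dot y_1|\le M$ for $t\ge0$. Thus $M$ plays the role of $L_y$. Let $\Phi(M,\infty)$ be the union of these sets over finite $L$. For fixed $M$ we evaluate

$$
Q^*(R,L)=\sup_{\varphi\in\Phi(M,L)}\ \inf_{\text{schemes of rate }R}Q .
$$

## III. Coding procedures

All upper bounds use the static controller of [2],

$$u=-K(y_2-\bar y_1), \tag{3}$$

where $\bar y_1$ is the decoded signal. Write $\delta_y=y_1-\bar y_1$. We need an error gain that does not depend on $L$.

**Lemma 1.** *There is a constant $C_e$, depending only on $A,B,C$, such that for every $L$, all sufficiently large $K$ and all bounded $\delta_y$,*

$$\limsup\|e(t)\|\le C_e\limsup|\delta_y(t)| .$$

*Proof.* In the coordinates (2) the error $(\varepsilon,\zeta)$ satisfies

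$$
\dot\varepsilon=(k(t)-K)\varepsilon+c\zeta-K\delta_y,\qquad \dot\zeta=Z\zeta+d\varepsilon, \tag{4}
$$

with $|k(t)|\le|a|+L$. Let $\Gamma=\int_0^\infty|ce^{Zt}d|\,dt$ and $K>2(|a|+L+\Gamma)$. Then $K-k(t)\ge K/2+\Gamma$. The loop gain in the supremum norm is therefore less than one, and $\varepsilon$ is bounded. Variation of constants gives

$$(K/2+\Gamma)\limsup|\varepsilon|\le\Gamma\limsup|\varepsilon|+K\limsup|\delta_y| .$$

So $\limsup|\varepsilon|\le2\limsup|\delta_y|$. Since $Z$ is Hurwitz, $\zeta$ obeys a proportional bound. ∎

A coder that knows the model can predict $y_1$. Indeed, if two master solutions have the same output on $[0,1]$, their difference there solves $\dot e=Ae$, $Ce=0$. It lies in the unobservable subspace, so the outputs agree forever. At time $1$ the coder can therefore select a point $x_0$ of the unit ball that generates the whole output.

The next proposition records two known kinds of bound, from [2] and [4–6] respectively, in the present notation.

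**Proposition 1.** *One has $Q^*(R,\infty)\le3C_eM/R$. Moreover, $Q^*(R,L)=0$ if $R\ln2>n(\|A\|+L\|B\|\|C\|)$.*

*Proof.* For the first claim use the first-order coder

$$\bar y[k]=\bar y[k-1]+(2M/R)\operatorname{sign}\big(y_1(t_k)-\bar y[k-1]\big),\qquad \bar y[-1]=0,$$

and hold $\bar y[k]$ on $[t_k,t_{k+1})$. Put $\delta_k=|y_1(t_k)-\bar y[k-1]|$. Both $\delta_{k+1}$ and the values of $|\delta_y|$ on this interval are at most $|\delta_k-2M/R|+M/R$. Hence $|\delta_y|\le3M/R$ eventually.

For the second claim, send the binary digits of the coordinates of $x_0$ in turn. At time $t$ the decoder knows $x_0$ to within $O(2^{-Rt/n})$. Solutions diverge at exponential rate at most $\|A\|+L\|B\|\|C\|$, so simulating (1) gives $\delta_y\to0$. In both cases Lemma 1 applies. ∎

## IV. Evaluation of synchronization error from below

**Theorem 1.** *Let $n=3$. Suppose that for some real $k$ the transfer function of $(A+kBC,B,C)$ is*

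$$
\frac{(\lambda+\mu_1)(\lambda+\mu_2)}{(\lambda+\mu)(\lambda^2+\omega^2)},\qquad 0<\mu_1<\mu<\mu_2,\quad\omega>0. \tag{5}
$$

*There are positive constants $M_0,C_0,c_0$, depending only on $A,B,C$, with the following property. For every $R\ge2$ there is a piecewise-linear $\varphi\in\Phi(M_0,\,C_0R\ln R)$ for which every scheme of rate $R$ has $Q\ge c_0/R$. Consequently, for $M\ge M_0$,*

$$
\frac{c_0}{R}\le Q^*(R,L)\le\frac{3C_eM}{R}\qquad\text{whenever }R\ge2,\ \ L\ge C_0R\ln R. \tag{6}
$$

The upper bound is Proposition 1. For the lower bound we may take $k=0$, since a linear term can be absorbed in $\varphi$. The substitution $x\mapsto x/r$, $\varphi(y)\mapsto\varphi(ry)/r$ preserves Lipschitz constants. So it suffices to work with any fixed ball of initial states, in any coordinates.

### A. The reference oscillation

Write $b(\lambda)=\lambda^2+\alpha\lambda+\beta$ and set

$$\kappa=\mu-\alpha,\qquad g=\omega^2-\kappa\alpha-\beta,\qquad g_0=\mu\omega^2-\kappa\beta .$$

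Then $(\lambda+\kappa)b(\lambda)+g\lambda+g_0=(\lambda+\mu)(\lambda^2+\omega^2)$. There is no cancellation in (5), so the master can be written in coordinates $x=(y,w,\sigma)$ as

$$
\dot y=w-F(y),\qquad\dot w=\sigma,\qquad\dot\sigma=\nu(x)-g\dot y, \tag{7}
$$

where $F(y)=\kappa y-\varphi(y)$ and $\nu(x)=-\alpha\sigma-\beta w-g_0y$.

For $\varphi=0$ there are harmonic oscillations of period $T=2\pi/\omega$. Let $x_*=(y_*,w_*,0)$ be the point of one of them at which $w$ is largest. From $w=\dot y+\kappa y$, the velocity $\dot y$ at $x_*$ is

$$v_*=\frac{\omega^2w_*}{\kappa^2+\omega^2}>0 .$$

Since $\dot\sigma=-\omega^2w_*$ there, and $b(\kappa)=b(-\mu)<0$,

$$\nu(x_*)=gv_*-\omega^2w_*=(g-\kappa^2-\omega^2)v_*=-b(-\mu)v_*>0 .$$

Choose the amplitude so that $\nu(x_*)=10$, and put $V=11/g$. Then $gv_*>10$, so $0<V<1.1v_*$.

Near $x_*$ we now have $\dot\sigma\approx10$ when $y$ is at rest, and $\dot\sigma\approx-1$ when $y$ moves with speed $V$. The nonlinearity will make these two regimes alternate rapidly.

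### B. The nonlinearity

Fix an integer $m\ge2$ and a small $P>0$. All constants in $O(\cdot)$ depend only on $W$. The required smallness of $P$ also depends only on $W$, and not on $m$.

Let $\rho=21/20$, let $J$ be the least integer with $\rho^J\ge m$, and put

$$p=P\rho^{-J},\qquad\Lambda=\frac{\ln(1/p)}{Pp}.$$

We place *walls* at points $Y_0<\dots<Y_N$, with heights $h_0,\dots,h_N$. Start from $Y_0=y_*+\theta_2P$ and $h_0=w_*$. A *gap* of size $q$ and type $(\tau,H)$ is defined by

$$Y_{j+1}-Y_j=V\tau q,\qquad h_{j+1}-h_j=Hq^2 .$$

A *cell* of size $q$ is a *folding* gap, of type $(1,43/2)$, followed by a *stretching* gap, of type $(19,181)$, both of size $q$. From left to right the cells have sizes

$$P,\ P\rho^{-1},\dots,P\rho^{1-J},\ \underbrace{p,\dots,p}_{m},\ P\rho^{1-J},\dots,P\rho^{-1},\ P .$$

These sum to at most $43P$. Thus the *comb* $[Y_0,Y_N]$ has length $O(P)$, and $h_j=w_*+O(P^2)$.

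Let $F_0=w_*-V$ on the comb. Put $F_0(y)=(\kappa-\theta_1P)y$ on the rest of a fixed interval whose interior contains the range of the reference oscillation. Outside that interval extend $F_0$ continuously with slope $\kappa+k_0$, where $A-k_0BC$ is Hurwitz. Such $k_0$ exists by HMP. Define

$$
F(y)=\max\Big\{F_0(y),\ \max_j\big(h_j-\Lambda|y-Y_j|\big)\Big\}. \tag{8}
$$

The parameters $\theta_1,\theta_2=O(1)$ are chosen in Lemma 3.

The walls have width $O(1/\Lambda)=O(Pp)$. Between them is a flat *floor*, and the end walls cover the two jumps of $F_0$. So $\varphi(y)=\kappa y-F(y)$ is continuous and piecewise linear, with Lipschitz constant at most $\Lambda+|\kappa|$. Also $\varphi(y)+k_0y$ is bounded uniformly in $m$. Hence $|y|$ and $|\dot y|$ are bounded, uniformly in $m$, on all solutions starting in a fixed ball.

### C. Motion through the comb

Let $q_j$ be the size of the gap to the right of wall $j$, and let $q_N=P$. A *release state* at wall $j$ is a state with

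$$y=Y_j,\qquad q_j/\Lambda\le\dot y\le30q_j/\Lambda .$$

Its *coordinate* is $s=\sigma/q_j$.

To leading order, the motion after a release is as follows. The output crosses the floor in time $\tau q$. It meets the next wall with $\sigma=(s-\tau)q$ and with $w$ lower than the top by $Dq^2$. It then waits until $w$ reaches the top, and leaves with $\sigma=s'q$. Here

$$D=H-s\tau+\tau^2/2,\qquad s'=\sqrt{(s-\tau)^2+20D}.$$

For the two types of gap this gives

$$
\begin{aligned}
&\text{folding, }4\le s\le18: && s'^2=(s-11)^2+320,\\
&\text{stretching, }18\le s\le19: && s'^2=(19-s)^2+380(19-s)+10 .
\end{aligned}\tag{9}
$$

In both ranges $D\ge1/2$ and $10\le s'^2\le391$. The following two lemmas are proved in Appendices A and B.

**Lemma 2.** *(a) Start at $t=0$ from a release state at wall $j<N$, with $s$ in the range (9), and put $q=q_j$. The solution first reaches $Y_{j+1}$ at time*

$$q\big[\tau+(s'-s+\tau)/10+O(P)\big], \tag{10}$$

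*in a release state with $\sigma=q(s'+O(P))$. Until then it crosses the floor once, upward, and*

$$y(t)=Y_j+V\min(t,\tau q)+O(Pq). \tag{11}$$

*(b) Start at the left foot of wall $0$ with $\sigma=O(P^2)$ and $w=h_0-DP^2$, where $1/2\le D\le19$. The solution reaches $Y_0$ after time $O(P)$, in a release state with coordinate $\sqrt{20D}+O(P)$.*

**Lemma 3.** *One can choose $\theta_1,\theta_2=O(1)$ so that the following holds. From any release state at wall $N$ with $4\le s\le18$, the solution crosses the comb once, downward, and arrives at the left foot of wall $0$ after time $T+O(P)$. On arrival $\dot y>0$ and*

$$
w=h_0+c_1P(s-11)+O(P^2),\qquad\sigma=c_2P(s-11)+O(P^2), \tag{12}
$$

*where $c_1\ne0$ and $c_2$ depend only on $W$.*

All these arrivals are transversal, so the arrival states depend continuously on the initial states.

Call a continuous arc of release states at one wall *full* if $s$ takes both values $4$ and $18$ on it. We repeatedly use an elementary fact: if the image of a compact interval under a continuous function contains $[s_1,s_2]$, then some compact subinterval is mapped onto $[s_1,s_2]$.

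Take a full arc at the entrance of a cell, and choose a bit. Select a subarc on which $s$ ranges over $[4,10]$ for bit $0$, or over $[12,18]$ for bit $1$. By (9), after the folding gap the coordinate takes values close to $\sqrt{321}<18$ and to $\sqrt{369}>19$. Select a further subarc on which it ranges over $[18,19]$. After the stretching gap, $\sigma/q$ takes values close to $\sqrt{10}$ and $\sqrt{391}$. Since

$$\rho\sqrt{10}<4,\qquad\sqrt{391}/\rho>18,$$

we obtain a full arc at the exit wall of the cell, whichever bit was chosen.

Now take a full arc at wall $N$, restricted to $4\le s\le18$. By (12) it has a subarc on which $D=(h_0-w)/P^2$ at the return ranges over $[1/2,19]$. On that subarc $s=11+O(P)$, and hence $\sigma=O(P^2)$ at the return. Lemma 2(b) gives a full arc at wall $0$ again.

Continuing in this way produces nested compact intervals. Hence for every $\xi\in\{0,1\}^{\mathbb N}$ there is a solution, with output $y^\xi$, that starts near $x_*$ and passes up through the comb infinitely often. Its passage number $i=0,1,\dots$ realizes the bits $\xi_{im+1},\dots,\xi_{(i+1)m}$ in the $m$ smallest cells. In the other cells we always choose $0$. Passages last $O(P)$ and are $T+O(P)$ apart.

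### D. Counting the transmitted bits

The bits can be read from the output. By (10), the folding gap of a smallest cell takes time at least $(1.9-O(P))p$ for bit $0$, and at most $(1.8+O(P))p$ for bit $1$. Let this gap lie between walls $j$ and $j+1$. By (11), its duration equals, up to $O(Pp)$, the time between the upward crossings of the levels $Y_j+Vp/2$ and $Y_{j+1}+Vp/2$. Each of these levels is crossed upward once in each passage, and at no other time.

Suppose $|y^\xi-y^{\xi'}|\le Vp/200$ on $[t_0,t_1]$, and consider a passage of $y^\xi$ inside $[t_0+1,t_1-1]$. By (11), each of its upward crossings of these levels is matched by an upward crossing of $y^{\xi'}$ within time $p/100$. The measured durations differ by at most $p/50$. So $y^{\xi'}$ makes a passage at the same time, up to $O(P)$, carrying the same $m$ bits.

Set $m=\lfloor2TR\rfloor+2$ and $z(0)=0$. Suppose that a scheme of rate $R$ achieves $\limsup|\varepsilon|<Vp/400$ for every $\xi$. For an integer $i\ge0$ and a rational $t_0\ge0$, let $S_{i,t_0}$ be the set of $\xi$ such that

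- passage $i$ begins in $[t_0+1,\ t_0+1+T/4]$;
- $|\varepsilon(t)|\le Vp/400$ for all $t\ge t_0$.

These countably many sets cover $\{0,1\}^{\mathbb N}$.

If two members of $S_{i,t_0}$ produce the same channel bits up to time $t_0+2+2Tl$, their slave outputs agree up to that time. Their master outputs are then within $Vp/200$ from $t_0$ to that time, so their passages $i,\dots,i+l-1$ carry the same bits. The outer measure of $S_{i,t_0}$ under fair coin tossing is therefore at most

$$2^{1+R(t_0+2+2Tl)}\,2^{-ml}.$$

This tends to zero as $l\to\infty$, because $m>2TR$. Countably many null sets cannot cover the space, so we have a contradiction.

Every scheme thus has $\limsup|\varepsilon|\ge Vp/400$ for some $\xi$. Since $P$ is fixed and $P/(\rho m)<p\le P/m$, we have $p\ge\mathrm{const}/R$ and $\Lambda\le\mathrm{const}\cdot R\ln R$. Theorem 1 is proved. ∎

*Remark 1.* The nonlinearity depends on $R$, and Proposition 1 shows that it must. For the systems (5), with $M\ge M_0$ and large $L$, the rate beyond which $Q^*(R,L)=0$ lies between constant multiples of $L/\ln L$ and $L$.

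*Remark 2.* The proof uses only the number of possible bit strings. The bound remains valid if the coder is given the full states of both systems.

*Remark 3.* The hypothesis defines an open set of third-order systems. Indeed,

$$\det(\lambda I-A)=(\lambda+\mu)(\lambda^2+\omega^2)+kb(\lambda).$$

Its derivatives with respect to $\mu,\omega^2,k$ are $\lambda^2+\omega^2$, $\lambda+\mu$ and $b(\lambda)$. A linear dependence would force $b(-\mu)=\mu^2+\omega^2$, whereas $b(-\mu)<0$. The inverse function theorem applies.

## V. Evaluation of synchronization error from above

The systems of Theorem 1 have $\gamma=-g<0$. When $\gamma>0$, no nonlinearity can produce such a rich family of outputs.

**Theorem 2.** *Let the linear part be HMP, of any order $n$, with $\gamma>0$. There is $T_0\in(0,1]$, depending only on $A,B,C$, such that for all $M$ and $R$*

$$
Q^*(R,\infty)\le17\,C_eM\,2^{-T_0R/(2n)} . \tag{13}
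$$

*The bound is achieved by the controller (3), with a gain and a coder–decoder pair that depend on $\varphi$.*

The difference of two master solutions satisfies (4) with $K=0$. The key fact is the following, proved in Appendix C.

**Lemma 4.** *Let $\gamma>0$. There is $T_0\in(0,1]$, depending only on $Z,c,d$, such that for every bounded measurable $k(t)$ and every solution of*

$$
\dot\varepsilon=k(t)\varepsilon+c\zeta,\qquad\dot\zeta=Z\zeta+d\varepsilon, \tag{14}
$$

*$\varepsilon$ cannot take strictly alternating signs at $n+1$ points of an interval of length $T_0$.*

We also use the Sauer–Shelah lemma [14]. A family of subsets of an $S$-point set *shatters* a subset if it cuts out all subsets of it. If no $n+1$ points are shattered, the family has at most $\sum_{i\le n}\binom Si\le(1+S)^n$ members.

*Proof of Theorem 2.* Fix $\varphi\in\Phi(M,\infty)$. Consider all segments of length $T_0$ of master outputs with $\|x(0)\|\le1$, shifted to $[0,T_0]$. For an integer $N\ge1$ take the grid

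$$(iT_0/N,\ jM/N),\qquad0\le i\le N,\quad|j|\le N .$$

It has at most $6N^2$ points. The *pattern* of a segment is the set of grid points on or below its graph. Segments with the same pattern differ by at most $M/N$ at the grid times, and so by at most $2M/N$ everywhere.

The patterns shatter no $n+1$ points. Two points with the same time coordinate cannot be shattered. For $n+1$ points with distinct times, consider the subset consisting of every other point, and its complement. Two segments cutting out these subsets would have a difference forbidden by Lemma 4. Hence there are at most $(1+6N^2)^n\le(3N)^{2n}$ patterns.

At least $T_0R-1$ bits are sent in each interval of length $T_0$. Take

$$N=\big\lfloor2^{(T_0R-1)/(2n)}/3\big\rfloor .$$

From time $1$ on, the coder knows the future output. During each interval it sends the pattern of the next segment, and the decoder then plays a fixed segment with that pattern. Eventually

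$$|\delta_y|\le2M/N\le17M\,2^{-T_0R/(2n)} .$$

If $N=0$, the choice $\bar y_1=0$ satisfies the same final bound. Lemma 1 gives (13). ∎

## VI. Example. Two third-order systems

*A system obeying the inverse-rate law.* Let

$$W(\lambda)=\frac{(\lambda+1)(\lambda+3)}{(\lambda+2)(\lambda^2+1)} .$$

Equations (7) become

$$\dot y=2y+w+\varphi(y),\qquad\ddot w+4\dot w+3w=-6\dot y-8y .$$

Here $\gamma=-6$, $x_*=(-20,50,0)$, $v_*=10$ and $V=11/6$. By Theorem 1, $Q^*(R,\infty)$ is of exact order $1/R$ for all sufficiently large $M$.

*The Chua system.* The master used in [2] is

$$\dot x_1=10\big(-x_1+\varphi(x_1)+x_2\big),\qquad\dot x_2=x_1-x_2+x_3,\qquad\dot x_3=-15.6x_2 .$$

After normalizing $CB=1$ we have $c=(10,0)$, $d=(1,0)^{\mathsf T}$ and $\gamma=10$. One may take $T_0=1/3$, as we now check.

Put $\varpi=\sqrt{15.35}$. The first row of $e^{Zt}$ has entries

$$f_1(t)=e^{-t/2}\Big(\cos\varpi t-\frac{\sin\varpi t}{2\varpi}\Big),\qquad f_2(t)=e^{-t/2}\,\frac{\sin\varpi t}{\varpi}.$$

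For $|t|\le1/3$, $f_1$ is positive and $f_2$ has the sign of $t$. As in Appendix C, it suffices to exclude three consecutive simple zeros $t_-<0<t_+$ of $\varepsilon$ with $t_+-t_-\le1/3$. We may assume $\varepsilon>0$ on $(t_-,0)$. Then $\zeta_1(0)<0<\zeta_1(t_\pm)$. In the formula

$$\zeta_1(t)=f_1(t)\zeta_1(0)+f_2(t)\zeta_2(0)+\int_0^tf_1(t-t')\varepsilon(t')\,dt',$$

the first and last terms are negative at both $t_\pm$. So $f_2(t_\pm)\zeta_2(0)>0$, which is impossible. For the Chua linear part, therefore,

$$Q^*(R,\infty)\le17\,C_eM\,2^{-R/18}.$$

## VII. Conclusions

The accuracy of synchronization over a digital channel has been evaluated for arbitrary coders, in the worst case over Lipschitz nonlinearities with a fixed bound on the output and its derivative. For the third-order systems (5), the first-order coder of [2], with a suitable step and gain, is optimal up to a constant factor until the rate reaches order $L/\ln L$. Knowledge of the model does not improve the order in this range. For HMP systems with $\gamma>0$, including the Chua system, a model-based coder replaces $1/R$ by an exponential, however steep the nonlinearity is.

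The two theorems are not a full classification. They leave open the case $\gamma=0$ and the other systems with $\gamma<0$. We also do not know whether the exponential order in (13) is optimal, or whether the logarithm in Remark 1 can be removed.

## Appendix A. Proof of Lemma 2

Since $\Lambda/p\le p^{-4}$, for $p\le q\le P$ we have

$$1/\Lambda\le Pq,\qquad\ln(\Lambda/q)\le4P\Lambda q. \tag{A1}$$

Put $v=\dot y$. Let $t_1$ be the first positive time at which $y$ leaves $(Y_j,Y_{j+1})$, or $25q$ if that is earlier. By (7),

$$\sigma(t)=sq-g\big(y(t)-Y_j\big)+\int_0^t\nu(x)\,dt'. \tag{A2}$$

Gronwall's inequality gives $x=x_*+O(P)$ on $[0,t_1]$. Hence $\nu=10+O(P)$, $\sigma=O(q)$ and $w=w_*+O(P^2)$. In particular $|v|\le2V$ and $\dot\sigma=O(1)$.

*Falling side of wall $j$.* Here $\dot v=\Lambda v+\sigma$. Since $y-Y_j=O(Pq)$, (A2) gives $\sigma>0$. Thus $v\ge(q/\Lambda)e^{\Lambda t}$. By (A1) and $v\le2V$, the solution reaches the floor within time $O(Pq)$.

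*Floor.* Here $v=V+O(P^2)$. The foot of wall $j+1$ is therefore reached at a time $t_a=\tau q+O(Pq)$. The velocity at the foot stays positive, so $y$ remains on the rising side until $t_1$. This proves (11) on $[0,t_1]$.

*Rising side of wall $j+1$.* Substitute (11) into (A2) and integrate, using $gV=11$ and $w(0)-h_j=O(Pq^2)$. For $t=t_a+rq\le t_1$, $r\ge0$, we obtain

$$
\frac{w-h_{j+1}}{q^2}=\psi(r)+O(P),\qquad\frac\sigma q=\psi'(r)+O(P), \tag{A3}
$$

where $\psi(r)=-D+(s-\tau)r+5r^2$. This convex function has $\psi(0)\le-1/2$ and one positive root $r_*=(s'-s+\tau)/10$. Moreover $\psi'(r_*)=s'>3$, the root $r_*$ is bounded away from zero, and $\tau+r_*<22$.

On this side $\dot v=-\Lambda v+\sigma$. Integration by parts gives

$$v=\sigma/\Lambda+O(\Lambda^{-2})+O(e^{-\Lambda qr}).$$

For $r\ge r_*/2$ and small $P$, (A1) gives $e^{-\Lambda qr}\le(q/\Lambda)^{r/(4P)}\le\Lambda^{-2}$. For such $r$,

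$$v=\big(\sigma+O(Pq)\big)/\Lambda=O(Pq^2). \tag{A4}$$

The top can be reached only with $v=w-h_{j+1}\ge0$. By (A3), this requires $r\ge r_*-O(P)$. On the other hand, $w-h_{j+1}\le v$ on the whole rising side. So (A3) and (A4) force $r\le r_*+O(P)$.

It follows that $t_1<25q$ and that the top is reached at $r=r_*+O(P)$. There $\sigma=q(s'+O(P))$ and $v=q(s'+O(P))/\Lambda$. Since $q_{j+1}/q\in[1/\rho,\rho]$, this is a release state. This proves (a).

For (b), the velocity at the left foot of wall $0$ is $v_*+O(P)>0$. The argument for the rising side applies with $q=P$ and $\psi(r)=-D+5r^2$. ∎

## Appendix B. Proof of Lemma 3

Assume $|\theta_1|,|\theta_2|\le\Theta$. For the moment the error constants may depend on $\Theta$.

As in Appendix A, the solution leaves the last wall within time $O(P^2)$. Away from the comb and its end walls, $\varphi(y)=\theta_1Py$. So the solution follows $e^{At}x_*$ within $O(P)$.

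The reference oscillation returns to $y=y_*$ at a time $t_d\in(0,T)$, with $\dot y=-v_*$ and $w=w_*-2v_*$. On the comb and its end walls $F\ge w_*-1.1v_*$. The actual solution therefore has $\dot y\le-0.9v_*+O(P)$ there, crosses in time $O(P)$, and remains $O(P)$-close to the reference. Over this crossing,

$$
\int\varphi\,dt=P\chi+O(P^2),\qquad
\chi=\frac1P\int_{Y_0}^{Y_N}\frac{\kappa y_*-F(y)}{F(y)-w_*+2v_*}\,dy .
$$

On the comb, $F$ does not depend on $\theta_1$, and changing $\theta_2$ only translates it. Hence $\chi$ and $\ell=(Y_N-Y_0)/P$ do not depend on $\theta_1,\theta_2$. They are bounded independently of $P$, $m$ and $\Theta$.

The solution next reaches the left foot of wall $0$ at a time $T+P\theta$, with $\theta=O(1)$ and $\dot y=v_*+O(P)$. Let $\mathbf e_y,\mathbf e_\sigma$ be coordinate vectors. Variation of constants gives, at that time,

$$
\frac{x-x_*}{P}=e^{AT}\big((\theta_2+\ell)\mathbf e_y+s\mathbf e_\sigma\big)+\theta_1G+\chi e^{A(T-t_d)}B+\theta Ax_*+O(P), \tag{B1}
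$$

where $G=\int_0^Te^{A(T-t)}BCe^{At}x_*\,dt$.

Let $\Pi$ be the spectral projector of $A$ for the eigenvalue $-\mu$. Then

$$e^{AT}=I-(1-e^{-\mu T})\Pi .$$

The range of $\Pi$ is spanned by $(1,-\alpha,\alpha\mu)$. Its kernel is the plane of harmonic oscillations, with basis $x_*,Ax_*$. On that plane $w=\dot y+\kappa y$, so either of the conditions $y=w=0$ and $w=\sigma=0$ forces the oscillation to vanish. Thus $\Pi\mathbf e_\sigma\ne0$ and $\Pi\mathbf e_y\ne0$.

Let $r_+$ be the residue of $W$ at $i\omega$. Projecting $G$ on the eigenspaces for $\pm i\omega$ gives

$$(I-\Pi)G=T\big(\operatorname{Re}r_+\,x_*+\omega^{-1}\operatorname{Im}r_+\,Ax_*\big).$$

The residues of $W$ sum to $1$, and the residue at $-\mu$ is negative. Hence $\operatorname{Re}r_+>0$. The vectors $G$, $\Pi\mathbf e_y$ and $Ax_*$ are therefore independent, and the equation

$$
\theta_1G-\theta_2(1-e^{-\mu T})\Pi\mathbf e_y+\theta_3Ax_*=-e^{AT}(\ell\mathbf e_y+11\mathbf e_\sigma)-\chi e^{A(T-t_d)}B
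$$

has a unique solution $(\theta_1,\theta_2,\theta_3)$. It is bounded by a constant depending only on $W$, which we take as $\Theta$.

With this choice (B1) becomes

$$\frac{x-x_*}{P}=\theta_2\mathbf e_y+(s-11)e^{AT}\mathbf e_\sigma+(\theta-\theta_3)Ax_*+O(P).$$

At the foot $y=Y_0+O(P^2)$, and $Ax_*=(v_*,0,-\omega^2w_*)$. The first component shows that $\theta-\theta_3$ is a fixed multiple of $s-11$, up to $O(P)$. The other two components give (12). The constant $c_1$ is the $w$-component of $-(1-e^{-\mu T})\Pi\mathbf e_\sigma$, which is nonzero because $\alpha>0$. ∎

## Appendix C. Proof of Lemma 4

*A chain of first-order equations.* Write $\partial=d/dt$. On some interval $[0,T_1]$ there is a factorization

$$b(\partial)=(\partial-a_{n-1})\cdots(\partial-a_1)$$

with smooth real functions $a_j$. Real roots give constant factors, and a pair $\lambda_0\pm i\varpi$ gives

$$(\partial-\lambda_0-\varpi\tan\varpi t)(\partial-\lambda_0+\varpi\tan\varpi t).$$

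Define row vectors $l_1=c$ and $l_{j+1}=\dot l_j+l_jZ-a_jl_j$. Then $l_ne^{Zt}=b(\partial)ce^{Zt}=0$ by the Cayley–Hamilton theorem. Along (14), the functions $r_j=l_j\zeta$ satisfy

$$
\frac d{dt}(E_jr_j)=E_j\big(r_{j+1}+(l_jd)\,\varepsilon\big)\quad(1\le j<n),\qquad r_n=0, \tag{C1}
$$

where $E_j=\exp(-\int_0^ta_j)$ and $l_1d=\gamma$. Let $\beta_0\ge1$ bound all $|a_j|$ and $|l_jd|$ on $[0,T_1]$. Put

$$T_0=\min\{T_1,\ 1/8,\ (\ln2)/\beta_0,\ \gamma/(32\beta_0)\}.$$

Then $1/2\le E_j\le2$ on $[0,T_0]$. None of these quantities involves $k(t)$.

*Reduction to simple zeros.* Suppose, after a time shift, that $\varepsilon$ alternates strictly at $n+1$ points of $[0,T_0]$. This property survives small changes of the initial state. The initial states for which $\varepsilon=c\zeta=0$ at some time form a locally Lipschitz image of $[0,T_0]\times\mathbb R^{n-2}$, which has measure zero in $\mathbb R^n$. So we may assume $r_1=c\zeta\ne0$ at every zero of $\varepsilon$.

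The function $e^{-\int k}\varepsilon$ has derivative $e^{-\int k}r_1$. Each zero is therefore isolated, and $\varepsilon$ crosses it in the direction of the sign of $r_1$. Take $n$ consecutive zeros $t_0<\dots<t_{n-1}$.

*Induction.* We claim that for $j=2,\dots,n$ there are points $\vartheta_1<\dots<\vartheta_{n+1-j}$ at which $r_j$ alternates in sign, with

$$
\vartheta_i\in K_i=[t_{i-1},t_{i+j-2}],\qquad|r_j(\vartheta_i)|\ge8\beta_0\int_{K_i}|\varepsilon|\,dt>0. \tag{C2}
$$

For $j=2$, let $s_i$ be the sign of $\varepsilon$ inside $K_i=[t_{i-1},t_i]$. Then $s_ir_1(t_{i-1})>0>s_ir_1(t_i)$. Integrating (C1) and using $\gamma>0$ gives

$$-s_i\int_{K_i}E_1r_2\,dt>\frac\gamma2\int_{K_i}|\varepsilon|\,dt .$$

So $-s_ir_2>\frac{\gamma}{4T_0}\int_{K_i}|\varepsilon|\,dt$ at some interior point of $K_i$. This proves (C2) for $j=2$.

Assume the claim for some $j<n$, and put $S=\int_{K_i\cup K_{i+1}}|\varepsilon|\,dt$. Between $\vartheta_i$ and $\vartheta_{i+1}$ the function $E_jr_j$ changes by at least $4\beta_0S$ in absolute value. The term with $\varepsilon$ in (C1) accounts for at most $2\beta_0S$. Hence at some point strictly between them $r_{j+1}$ has the sign of $r_j(\vartheta_{i+1})$ and

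$$|r_{j+1}|\ge\beta_0S/T_0\ge8\beta_0S .$$

These points prove the claim for $j+1$. For $j=n$ the claim contradicts $r_n=0$. ∎
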